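\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb,bm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mcal}[1]{\mathcal{#1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{\textbf{A finite de Finetti theorem for invariant tensors and application to statistics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Take $m$ random tensors of order at most $d$ in dimension $n$, whose joint law is invariant when one orthogonal or unitary matrix acts on all indices at once.
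We prove that their corners of side $k$ are within $(2km)^C/n$, in total variation, of the corners of an infinite invariant family.
That family is a mixture of polynomials in Gaussian variables, and $C$ depends only on $d$.
No assumption is made on moments, ranks or densities.
For the orthogonal group we show that the rate $1/n$ is optimal and that $C$ must grow at least linearly in $d$; we do not determine the best $C$.
Applications concern compound Wishart matrices and polynomial statistics of Haar-distributed vectors.
\end{abstract}

\tableofcontents

\section{Introduction}

Collins, Matsumoto and Saad \cite{CMS} used Weingarten calculus to compute the joint moments of the entries of an invariant random matrix from its spectrum.
Compound Wishart matrices were their main example.
Moment calculations of this kind have since been developed for invariant tensors \cite{KMW,CGL}.
Behind them lies the question of what the joint \emph{law} of a few entries can be.

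In infinite dimension the answer is classical.
The extreme invariant laws on infinite Hermitian matrices are limits of compound Wishart matrices shifted by scalars \cite{P,OV}.
Aldous \cite{A} treated left-right invariance.
Kallenberg \cite{Kal} represented real invariant arrays of every order by multiple Wiener--It\^o integrals.

A finite de Finetti theorem asserts that such a description remains true, up to a small error in total variation, for a small part of a finite invariant object.
For vectors this is due to Diaconis and Freedman \cite{DF}.
For families of vectors it amounts to the Gaussian approximation of a block of a Haar matrix \cite{DEL,JM,St}.
More recently, the corners of $U^{\mathrm t}AU$, with $U$ Haar unitary and $A$ a coordinate projection, were treated in connection with Gaussian boson sampling \cite{SMG,SGGM,Z}.
We know of no earlier result in total variation, even without a rate, for general tensors with the same group acting on three or more indices.

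We prove such a theorem for all orders.
Given $m$ tensors of order at most $d$ in dimension $n$, their restrictions to a random orthonormal $k$-frame are within
$$
(2km)^{C}/n
$$
of the restrictions of a Gaussian model, where $C$ depends only on $d$ (Theorem \ref{thm:main}).
The model depends on the tensors and on $k$, and it extends to infinitely many indices (Theorem \ref{thm:definetti}).
Products of $p$ groups are also allowed, with $C$ depending on $p$.
This includes both kinds of invariance in \cite{CMS}, as well as local unitary invariance.
In the orthogonal case we show that the rate $1/n$ cannot be improved and that $C\ge\lfloor d/2\rfloor$.
Our value of $C$ is very large, and in the special cases quoted above the known dependence on $k$ is better.

Closeness of moments is not enough for such a statement.
The entries of a tensor can satisfy algebraic relations, exactly or approximately and on many different scales, and the Gaussian model has to respect them.
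The two obvious models can be at distance $1$ from the truth (Example \ref{ex:fail}).

We build the model by writing each tensor as a sum of products of tensors of lower order, plus a traceless remainder, and repeating this on the factors.
Such regularizations go back to Schmidt \cite{Sc}; see also \cite{AH}, and \cite{K2} for an approximate version for Gaussian polynomials.
Here no remainder can be discarded, however small it is.
The main point is to show that the law of a polynomial is smooth on the scale of its own remainder, jointly with other polynomials, and with bounds that do not involve the norm of any of them.
This last feature distinguishes our estimates from the regularity results of \cite{K2,BKZ,HMP}.

Section \ref{sec:prelim} fixes notation and lists the classical tools.
Section \ref{sec:smooth} proves the smoothness estimates.
Section \ref{sec:inv} contains the main theorems and the lower bounds, and section \ref{sec:appl} gives applications.

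\section{Preliminary}\label{sec:prelim}

\subsection{Notation}

\subsubsection{Tensors and their corners}

Let $\F$ be $\R$ or $\C$, and put
$$
V=\F^{n_1}\oplus\dots\oplus\F^{n_p},\qquad n=\min_\nu n_\nu .
$$
Let $G$ be the product of the orthogonal (if $\F=\R$) or unitary (if $\F=\C$) groups of the summands.
All the difficulties are already present when $\F=\R$ and $p=1$.

A \emph{tensor of order $e$} is a real-valued $\R$-multilinear form in $e$ arguments.
For $e=0$ it is a constant.
A complex form which is linear or antilinear in each argument is determined by its real part, so such forms are included.

For $k\le n$ put
$$
V_k=(\F^k)^p,\qquad \mcal M=\prod_\nu\F^{n_\nu\times k},\qquad \mcal S=(\F^{k\times k})^p .
$$
Products and adjoints are taken block by block, and $\|s\|$ is the operator norm of $s\in\mcal S$.
An element $Z\in\mcal M$ is a map $V_k\to V$, and its $i$-th columns form a vector $z_i\in V$.
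For a tensor $T$ on $V$, define a tensor on $V_k$ by
$$
T[Z](x_1,\dots,x_e)=T(Zx_1,\dots,Zx_e).
$$
When $Z$ is the coordinate inclusion, this is the \emph{$k$-corner} of $T$.
We use the same notation for families $\bT=(T_1,\dots,T_m)$.

The letter $U$ denotes the first $k$ columns of a Haar-distributed element of $G$.
Unless stated otherwise, a random $Z\in\mcal M$ has independent entries, with law $\mathrm N_\F(0,1/n_\nu)$ in block $\nu$.
Except in section \ref{sec:lower}, we give $V$ and $\mcal M=V^k$ the Euclidean structures for which $z_i$ and $Z$ are standard Gaussian vectors.
Norms of tensors are Hilbert--Schmidt norms.

Write $S=Z^*Z$.
Any $G$-invariant random element of $\mcal M$ with blocks of rank $k$ factors as $US^{1/2}$, with $U$ independent of $S$.
In the Gaussian case,
\begin{equation}\label{eq:gram}
E[S]=I,\qquad E\|S-I\|^2\le 2pk^2/n .
\end{equation}

\subsubsection{Presentations}

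The \emph{basic forms} are $\re(x_\nu^*y_\nu)$ and, if $\F=\C$, $\im(x_\nu^*y_\nu)$, for $1\le\nu\le p$.
They make sense both on $V$ and on $V_k$.
Let $\pi$ be a possibly empty set of disjoint pairs in $[e]=\{1,\dots,e\}$, each labelled by a basic form.
We write $\omega_\pi\otimes T'$ for the product of these forms, evaluated on the paired arguments, with a tensor $T'$ in the remaining arguments.

A \emph{presentation} of a tensor $T$ on $V$ is an expression
$T=\sum_\pi\omega_\pi\otimes T_\pi$.
Given a presentation, we put
\begin{equation}\label{eq:hat}
\widehat T[Z]=\sum_\pi\omega_\pi\otimes T_\pi[Z],
\end{equation}
where the basic forms are now those of $V_k$.
Thus $\widehat T[U]=T[U]$.
In general, $\widehat T[Z]-T[Z]$ is a polynomial in $S$ and the $T_\pi[Z]$ with $\pi\ne\emptyset$.
Presentations can be added, multiplied and permuted, and \eqref{eq:hat} respects these operations.

Let $\mcal N_e$ be the span of the tensors $\omega_\pi\otimes T'$ of order $e$ with $\pi\neq\emptyset$.
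A tensor orthogonal to $\mcal N_e$ is called \emph{traceless}.

\begin{example}\label{ex:matrix}
Let $p=1$ and $T(x,y)=\re(x^*Ay)$.
A presentation is a choice of $c\in\F$, through $A=cI+(A-cI)$.
Then $\widehat T[Z]$ is the form of the matrix $cI_k+Z^*(A-cI)Z$.
\end{example}

\subsection{Partition rank}

The \emph{rank} of a tensor will mean its partition rank \cite{Na}.
This is the least number of terms needed to write it as a sum of products $T'\otimes T''$, where in each term the arguments are split into two nonempty sets.
For order $2$ it is the usual rank.
Let $\sigma_L(T)$ be the distance from $T$ to the tensors of rank at most $L$.
For order $1$, only $0$ has finite rank and $\sigma_L(T)=\|T\|$.

A \emph{subtensor} is obtained by restricting each argument to a coordinate subspace.
This increases neither the rank nor $\sigma_L$.

If $P$ is a polynomial of degree at most $d$, its derivative $D^dP$ is a constant tensor.
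For a list $Q=(Q_1,\dots,Q_m)$ of such polynomials, put
\begin{equation}\label{eq:relative}
\sigma_L(P\mid Q)=\inf_{\lambda\in\R^m}\sigma_L\Big(D^dP-\sum_b\lambda_bD^dQ_b\Big).
\end{equation}
This quantity ignores all terms of degree less than $d$.
If $P$ is a list, $P_{\ne a}$ is that list without $P_a$.

\subsection{Classical inequalities}

We write $\|\mu\|$ for the total mass of $|\mu|$, so that $\dtv(\mu,\mu')=\frac12\|\mu-\mu'\|$.
A \emph{test function} is a smooth function all of whose derivatives have polynomial growth.

\begin{prop}[see \cite{Nu}]\label{prop:gauss}
For the standard Gaussian measure on $\R^N$, the following hold with constants independent of $N$.
\begin{enumerate}
\item On polynomials of degree at most $d$, each $L^u$ or Sobolev $W^{j,u}$ norm, $2\le u<\infty$, is equivalent to the $L^2$ norm.
In particular, $\Pr\{|P|\ge\|P\|_2/2\}\ge c_d>0$.
\item For such polynomials $E[P^2]\ge\|D^dP\|^2/d!$, with equality if $P$ is harmonic and homogeneous of degree $d$.
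\item The Gaussian divergence $\delta\eta=\langle x,\eta\rangle-\operatorname{div}\eta$, which is the adjoint of the gradient, is bounded from $W^{j+1,u}$ to $W^{j,u}$ for $1<u<\infty$.
\end{enumerate}
\end{prop}

\begin{prop}[\cite{W}]\label{prop:warren}
Let $u\ge v$.
Then $u$ real polynomials of degree at most $2$ in $v$ variables take at most $(8\mathrm{e}u/v)^v$ sign patterns in $\{-,+\}^u$.
\end{prop}

We also use two standard facts in one variable.
If $|f^{(j)}|\ge1/2$ on an interval, then within that interval
\begin{equation}\label{eq:sublevel}
\operatorname{Leb}\{|f|\le\varepsilon\}\le C_j\varepsilon^{1/j}.
\end{equation}
On $[-1,1]$ one has the Landau--Kolmogorov inequality
\begin{equation}\label{eq:landau}
\|f\|_{C^j}\le C_j\|f\|_{C^0}^{1/(j+1)}\|f\|_{C^{j+1}}^{j/(j+1)}.
\end{equation}

\section{Smoothness of Gaussian polynomials}\label{sec:smooth}

In this section $d\ge2$, and the polynomials $P,P_a,Q_b$ have degree at most $d$.
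Constants depend only on $d$ unless stated otherwise.

\subsection{Fractional smoothness}

\begin{prop}\label{prop:first}
Let $Q=(Q_1,\dots,Q_m)$ with $m\ge1$, and suppose that $\sigma_{2^dm}(P\mid Q)\ge\sigma>0$.
If $x$ is standard Gaussian, then for every $h\in\R$,
$$
\dtv\big((P(x)+h,Q(x)),\,(P(x),Q(x))\big)\le Cm\,(|h|/\sigma)^{1/d}.
$$
\end{prop}

We first prove an algebraic lemma, in the spirit of Schmidt's comparison of rank and singular locus \cite{Sc}.
Let $\psi(x)$ be the component of $\nabla P(x)$ orthogonal to all the $\nabla Q_b(x)$.

\begin{lem}\label{lem:leibniz}
Outside a proper algebraic set, $\psi$ is rational, with numerators and a common denominator of degree at most $Cm$.
At each point $x$ outside this set there is $\lambda\in\R^m$ such that
$$
D^{d-1}\psi(x)-\Big(D^dP-\sum_b\lambda_bD^dQ_b\Big)
$$
has rank at most $2^dm$.
\end{lem}

\begin{proof}
Choose a largest sublist of $Q$ whose gradients have a Gram determinant that is not identically zero.
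Where this determinant is nonzero, these gradients span all the others.
Cramer's rule gives $\psi=\nabla P-\sum_b\lambda_b(x)\nabla Q_b$ with rational $\lambda_b$, and also the degree bound.
Now differentiate $d-1$ times.
Every term of the Leibniz formula in which a derivative falls on some $\lambda_b$ has rank at most one.
There are fewer than $2^dm$ such terms.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:first}]
We may take $\sigma=1$, so that $\|D^{d-1}\psi\|\ge1$ almost everywhere by Lemma \ref{lem:leibniz}.
Following an idea of Kane \cite{K1}, we count zeros along random ellipses.
Let $x,v,w$ be independent standard Gaussian vectors, and put
$$
x_t=x\cos t+v\sin t,\qquad v_t=-x\sin t+v\cos t,\qquad f(t)=\langle\psi(x_t),w\rangle .
$$
The pair $(x_t,v_t)$ has the same law for every $t$.
Almost surely, $f$ is a ratio of trigonometric polynomials of degree at most $Cm$.

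Given $x$, the number $f^{(d-1)}(0)$ is a polynomial in $(v,w)$ with leading part $D^{d-1}\psi(x)(v,\dots,v,w)$.
Its $L^2$ norm is therefore at least $1$, and $|f^{(d-1)}(0)|\ge1/2$ with probability at least $c_d$.
For $C$ large, $|f(0)|\le C|\psi(x)|$ with probability at least $1-c_d/2$.
By stationarity,
$$
\Pr\{|\psi(x)|\le\varepsilon\}\le
C\,E\operatorname{Leb}\big\{t\in[0,2\pi]:\ |f(t)|\le C\varepsilon,\ |f^{(d-1)}(t)|\ge\tfrac12\big\}.
$$
The second condition on $t$ defines at most $Cm$ intervals, so \eqref{eq:sublevel} gives
\begin{equation}\label{eq:smallball}
\Pr\{|\psi(x)|\le\varepsilon\}\le Cm\,\varepsilon^{1/(d-1)}.
\end{equation}

Next put
$$
a(x,v)=\frac{\langle\psi(x),v\rangle}{|\psi(x)|^2+\langle\psi(x),v\rangle^2}\,\mathbf 1_{\{|\psi(x)|>\varepsilon\}}.
$$
Then $E_v[a(x,v)v]=c_0\,\psi|\psi|^{-2}\mathbf 1_{\{|\psi|>\varepsilon\}}$, with an absolute constant $c_0>0$.
Let $\phi$ be a test function with $|\phi|\le1$, and let $u=\phi(P,Q)$.
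Since $\langle\nabla u,\psi\rangle=|\psi|^2\,\partial_1\phi(P,Q)$, we have
$$
c_0E\big[\mathbf 1_{\{|\psi|>\varepsilon\}}\partial_1\phi(P,Q)\big]
=E[a(x,v)\langle\nabla u(x),v\rangle]
=\frac1{2\pi}E\int_0^{2\pi}a(x_t,v_t)\frac{d}{dt}u(x_t)\,dt .
$$
The function $t\mapsto a(x_t,v_t)$ is bounded by $1/\varepsilon$ and is monotone on each of at most $Cm$ intervals.
Its total variation is thus at most $Cm/\varepsilon$.
Integrating by parts, we get the same bound for the right-hand side.

Apply this to the translates of $\phi$ in its first variable, integrate from $0$ to $h$, and use \eqref{eq:smallball}.
The result is
$$
|E\phi(P+h,Q)-E\phi(P,Q)|\le Cm\big(\varepsilon^{1/(d-1)}+|h|/\varepsilon\big).
$$
Take $\varepsilon=|h|^{(d-1)/d}$.
\end{proof}

\subsection{Limits and restrictions}

For vectors $x_{s,i}$ with $s\in[d]$ and $i\in[M]$, and a tensor $T$ of order $d$, consider the array
\begin{equation}\label{eq:array}
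Y_{\bm i}=T(x_{1,i_1},\dots,x_{d,i_d}),\qquad \bm i\in[M]^d .
\end{equation}
We regard its entries as polynomials in all the $x_{s,i}$.
The subtensor of $D^dY_{\bm j}$ belonging to the variables $x_{1,i_1},\dots,x_{d,i_d}$ is $T$ if $\bm j=\bm i$, and is $0$ otherwise.

Bounds of the following kind are known \cite{BDLZ}.
We include a short proof.

\begin{lem}\label{lem:border}
If $T$ has order $d$ and $\sigma_L(T)=0$, then $T$ has rank at most $2^d(2L+1)^d$.
\end{lem}

\begin{proof}
Take $M=2L+1$.
For a tensor of rank at most $L$, the $M^d$ polynomials \eqref{eq:array} are polynomials in at most $2LM^{d-1}<M^d$ others.
Their gradients are then linearly dependent at every point.
This property passes to limits, so it holds for $T$.
Hence some $Y_{\bm i}$ has $\psi=0$ almost everywhere, relative to the other entries.
By Lemma \ref{lem:leibniz}, some tensor $D^d(Y_{\bm i}-\sum_{\bm j\ne\bm i}\lambda_{\bm j}Y_{\bm j})$ has rank at most $2^dM^d$.
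It has $T$ as a subtensor.
\end{proof}

\begin{lem}\label{lem:restrict}
Let $P=(P_1,\dots,P_m)$ be polynomials on $\R^N$, let $L\ge1$, and put $M=2^{d+2}(L+m)$.
Suppose that $\sigma_{2^dmM^d}(P_a\mid P_{\ne a})\ge\sigma>0$.
If $X$ is an $N\times dM$ standard Gaussian matrix and $0<r\le1$, then
$$
\Pr\big\{\sigma_L(P_a\circ X\mid P_{\ne a}\circ X)<\sigma r^{d+1}/4\big\}\le CmM^{2d}\,r .
$$
\end{lem}

\begin{proof}
Take $\sigma=1$ and call the columns $x_{s,i}$.
Let $Y^b$ be the array \eqref{eq:array} for $T=D^dP_b$.
It is a subtensor of $D^d(P_b\circ X)$.
Let $\mcal W$ be the set of sums of an array of rank at most $L$ and a linear combination of the $Y^b$, $b\ne a$.
Put $R=\lceil1/r\rceil$ and $h=r^d/R\ge r^{d+1}/2$.
It suffices to bound the probability that $Y^a$ is at distance less than $h/2$ from $\mcal W$ in the maximum norm.

By the observation after \eqref{eq:array}, Proposition \ref{prop:first} applies to each entry of $Y^a$, relative to all other entries of all the arrays.
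Let $\xi$ be an independent array with independent entries, uniform on $\{h,2h,\dots,Rh\}$.
Replacing $Y^a$ by $Y^a+\xi$, one entry at a time, changes the joint law of the arrays by at most $CmM^{2d}r$.

Now fix $X$.
The set $\mcal W$ lies in the image of a quadratic map $q$ in $v=M^d/2$ variables, because $2^{d+1}LM^{d-1}+m\le v$.
Consider the values of $\xi$ for which $Y^a+\xi$ is at distance less than $h/2$ from $\mcal W$.
They produce distinct sign patterns of the polynomials
$$
q_{\bm i}-Y^a_{\bm i}-(u+\tfrac12)h,\qquad \bm i\in[M]^d,\quad 0\le u\le R .
$$
By Proposition \ref{prop:warren} there are at most $(32\mathrm{e}R)^v$ such values, out of $R^{2v}$.
Their proportion is at most $\min\{1,(32\mathrm{e}/R)^v\}\le32\mathrm{e}r$.
\end{proof}

\subsection{Higher smoothness}

Proposition \ref{prop:first} is uniform in the terms of lower degree.
We can therefore apply it to several groups of variables in turn and multiply the gains.

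\begin{prop}\label{prop:blocks}
Fix $j\ge1$ and $w\ge0$, and put $J=(d+1)j$.
Let $\theta=(\theta_1,\dots,\theta_J)$ be standard Gaussian in $\R^{M_1}\times\dots\times\R^{M_J}$, and let $M=\sum_iM_i$.
Let $P=(P_1,\dots,P_m)$ be polynomials in $\theta$, with restriction $P^{(i)}$ to the $i$-th factor.
Put
\begin{equation}\label{eq:Li}
L_i=2^dm(1+M_1+\dots+M_{i-1})^d+dw .
\end{equation}
Let $q\le m$, and suppose that $\sigma_{L_i}(P^{(i)}_a\mid P^{(i)}_{\ne a})\ge\sigma>0$ for all $i\le J$ and $a\le q$.
Then, for every derivative $\partial^\alpha$ of order $j$ in the first $q$ variables, every bounded test function $\phi$, and every polynomial $g$ of degree at most $w$,
$$
|E[g(\theta)\,\partial^\alpha\phi(P(\theta))]|\le(2mM)^C\sigma^{-j}\|g\|_2\|\phi\|_\infty ,
$$
where $C$ depends only on $d,j,w$.
\end{prop}

\begin{proof}
Rescale so that $\sigma=1$.
We start with $g=1$, for which we only use the hypothesis with $L_i-dw$ in place of $L_i$.

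Let $\mu$ be the law of $P(\theta)$.
Let $\Delta_i$ be the difference operator with step $h_i$ in a coordinate $a_i\le q$.
We claim that
\begin{equation}\label{eq:product}
\Big\|\prod_{i\in I}\Delta_i\,\mu\Big\|\le\prod_{i\in I}CL_i|h_i|^{1/d}\qquad(I\subset[J]).
\end{equation}
We prove this for any number $J$ of factors, by induction.
Fixing $\theta_J$ does not change the leading parts on the other factors.
The induction hypothesis thus applies to the conditional law given any value of $\theta_J$.
This settles the case $J\notin I$.

If $J\in I$, expand all the $P_b$ in monomials of $\theta'=(\theta_1,\dots,\theta_{J-1})$.
The coefficients are polynomials in $\theta_J$.
Let $R$ be the constant coefficient of $P_{a_J}$, and let $Q$ list all the other coefficients.
The coefficients of nonconstant monomials have degree less than $d$.
Hence Proposition \ref{prop:first} applies to $(R,Q)$, by the choice of $L_J$.

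The vector $P(\theta)$ is the sum of $R$, placed in coordinate $a_J$, and a function of $(Q,\theta')$.
Given $Q$, these summands are independent, with laws $\nu_Q$ and $\mu_Q$, say.
Each $\mu_Q$ is a translate of a conditional law given $\theta_J$, so it satisfies the induction hypothesis.
Moreover,
$$
\Big\|\prod_{i\in I}\Delta_i\,\mu\Big\|\le
E\Big[\|\Delta_J\nu_Q\|\ \Big\|\prod_{i\in I\setminus\{J\}}\Delta_i\,\mu_Q\Big\|\Big],
$$
and $E\|\Delta_J\nu_Q\|=2\dtv((R+h_J,Q),(R,Q))\le CL_J|h_J|^{1/d}$.
This proves \eqref{eq:product}.

To pass to derivatives, let $\ell(u)=\sum_{i=1}^d(-1)^{i-1}u^i/i$.
In a fixed coordinate put $D_h=h^{-1}\ell(\Delta_h)$, which tends to the partial derivative as $h\to0$.
We have $\Delta_{2h}=2\Delta_h+\Delta_h^2$, and $\ell(u)-\frac12\ell(2u+u^2)$ is divisible by $u^{d+1}$.
Hence $D_h-D_{2h}$ is $h^{-1}\Delta_h^{d+1}$ times a fixed polynomial in $\Delta_h$.
Write each of the $j$ derivatives as
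$$
D_1+\sum_{h=1/2,\,1/4,\dots}(D_h-D_{2h}),
$$
and allot $d+1$ factors to it.
By \eqref{eq:product}, a term with step $h$ contributes at most $(CL_J)^{d+1}h^{1/d}$, and $D_1$ contributes at most $C$.
The sums converge, which proves the case $g=1$.

If $g$ is a monomial, condition on the at most $w$ coordinates that occur in it.
Deleting these coordinates changes a tensor of order $d$ by a tensor of rank at most $dw$.
The case already proved therefore applies conditionally.
Finally, the Hermite expansion shows that the absolute values of the coefficients of a general $g$ sum to at most $(2M)^C\|g\|_2$.
\end{proof}

\section{Invariant random tensors}\label{sec:inv}

\subsection{The main theorems}

\begin{thm}\label{thm:main}
For all $d,p\ge1$ there is $C=C(d,p)$ with the following property.
Let $\bT$ be a family of $m$ tensors of order at most $d$ on $V$, and let $1\le k\le n$.
Then the members of $\bT$ have presentations such that
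\begin{equation}\label{eq:main}
\dtv\big(\bT[U],\widehat\bT[Z]\big)\le\frac{(2km)^C}{n}.
\end{equation}
\end{thm}

An \emph{infinite invariant family} is a sequence of random families on $V_1,V_2,\dots$, each a corner of the next, whose laws are invariant under the corresponding groups.

\begin{thm}\label{thm:definetti}
Let $\bT$ be a random family of $m$ tensors of order at most $d$ on $V$, with $G$-invariant law, and let $1\le k\le n$.
There is an infinite invariant family whose $k$-corner is within $(2km)^C/n$ of that of $\bT$ in total variation, with $C=C(d,p)$ as above.
It can be taken to be a mixture of the Gaussian models \eqref{eq:hat}.
\end{thm}

\begin{proof}[Proof, given Theorem \ref{thm:main}]
The $k$-corner of $\bT$ has the law of $\bT[U]$, with $U$ independent of $\bT$.
Total variation is lower semicontinuous under weak convergence.
Hence the pairs formed by a deterministic family and presentations satisfying \eqref{eq:main} form a closed subset of a Euclidean space.
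Its fibres are nonempty, so it has a Borel section.
Apply this section to $\bT$, and evaluate \eqref{eq:hat} at an independent Gaussian $Z$ with infinitely many columns.
The resulting family is invariant, because $\widehat T[Z][g]=\widehat T[Zg]$ for orthogonal or unitary $g$.
It remains to average \eqref{eq:main}.
\end{proof}

\begin{example}\label{ex:fail}
Let $\F=\R$ and $p=k=1$.
A presentation then determines a polynomial extension of a function on the unit sphere.
The given polynomial need not be a good extension: for $\sum x_i^2$ the distance is $1$.

The harmonic extension can fail as well.
Let $n$ be even and $q=\sum_{i\le n/2}x_i^2-\sum_{i>n/2}x_i^2$.
The harmonic extension of the pair $(q,q^2)$ is
$$
\Big(q,\ q^2-\tfrac{2}{n+2}\big((\textstyle\sum x_i^2)^2-1\big)\Big).
$$
On the sphere this pair lies on a parabola, and at a Gaussian point it almost surely does not.
The distance is again $1$.
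\end{example}

\subsection{Proof of Theorem \ref{thm:main}}

We fix $d$ and $p$.
An integer $K\ge\max(2,k)$ will bound the number of objects under consideration.
We write $X\lesssim Y$ for $X\le K^CY$, where $C$ depends only on $d$, $p$ and the orders of differentiation involved.

\subsubsection{Splitting off a remainder}

Let $H$ be the finite group acting on tensors of order $e$ that is generated by two kinds of operations.
The first permutes the arguments.
The second multiplies the component of one argument in one summand $\F^{n_\nu}$ by $-1$ or, if $\F=\C$, by $\sqrt{-1}$.
This group preserves norms, ranks and $\mcal N_e$.
Put
$$
\tau_L(T)=\inf_{N\in\mcal N_e}\sigma_L(T+N).
$$

\begin{lem}\label{lem:split}
Let $\mcal T$ be an $H$-stable space of tensors of order $e$, $1\le e\le d$, of dimension $q$.
Let $L\ge1$ satisfy $qL<n$.
There is a linear map $B$ from $\mcal T$ to the traceless tensors, commuting with $H$, such that for all $T\in\mcal T$:
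\begin{enumerate}
\item $\|BT\|\le2q\,\tau_L(T)$;
\item $T-BT$ is the sum of an element of $\mcal N_e$ and a tensor of rank at most $(2qL)^C$.
\end{enumerate}
\end{lem}

\begin{proof}
First, if $\tau_{qL}(T)=0$, then $T$ itself has the form described in 2.
For $e=1$ this is trivial.
For $e\ge3$ it follows from Lemma \ref{lem:border}, because the elements of $\mcal N_e$ have bounded rank.
For $e=2$, the closed cone of matrices of rank at most $qL<n$ meets the subspace $\mcal N_2$ only in $0$.
Their sum is therefore closed.

Among the subspaces $\mcal T_0\subset\mcal T$ on which $\tau_{L\dim\mcal T_0}$ vanishes, choose one of largest dimension.
On $\mcal T/\mcal T_0$ put
$$
\bar\tau(T)=\inf_{T'\in\mcal T_0}\tau_L(T+T').
$$
This function is continuous and absolutely homogeneous.
It is positive away from $0$, by the maximality of $\mcal T_0$ and the inequality $\tau_{L+L'}(T+T')\le\tau_L(T)+\tau_{L'}(T')$.
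So the set $\{\bar\tau\le1\}$ is compact.

As in Auerbach's lemma, choose in this set a basis $(T_a)$ whose determinant has largest absolute value.
By Cramer's rule, the coordinates $t_a$ of any $T$ satisfy $|t_a|\le\bar\tau(T)$.
Choose $B_a$ with $\|B_a\|\le2$ such that $T_a-B_a$ has rank at most $L$ modulo $\mcal T_0+\mcal N_e$.
After an orthogonal projection we may assume that $B_a$ is traceless.
The map $T\mapsto\sum_at_aB_a$ satisfies 1 and 2, and so does the average of its conjugates under $H$.
\end{proof}

\subsubsection{Smoothness under Haar measure}

Call a polynomial map $F:\mcal M\to\R^q$ of degree at most $d$ \emph{equivariant} if
$$
F(Zs)=\rho_F(s)F(Z)\qquad(s\in\mcal S),
$$
where $\rho_F$ is polynomial, $\rho_F(s^{-1})=\rho_F(s)^{-1}$ for invertible $s$, and $\|\rho_F(s)\|\le\max(1,\|s\|)^d$.
The maps $Z\mapsto T[Z]$ are equivariant.
For a function $\Phi$ whose last group of variables is $y$, put
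$$
\|\Phi\|_l=\max_{|\gamma|\le l}\|\partial_y^\gamma\Phi\|_\infty .
$$
This norm involves no derivative in the other variables.

\begin{prop}\label{prop:haar}
Let $1\le e\le d$ and $1\le j\le l$.
There is an integer $C_1$ such that the following holds for $L=K^{C_1}$ and $n\ge K^{C_1}$.
Let $F,O,b$ be equivariant maps with at most $K$ components each.
Suppose that $F$ and $O$ have degree at most $e$, that $E|b(Z)|^2\le K$, and that
\begin{equation}\label{eq:hyp}
\sigma_L(F_a\mid F_{\ne a},O,S)\ge1/K\qquad\text{for all }a.
\end{equation}
Here \eqref{eq:relative} is taken in degree $e$, and $S$ stands for its real coordinates and is omitted if $e=1$.
Then, for $\|s_0^{\pm1}\|\le2$, $|\alpha|=j$, $0<r\le1$ and every test function $\Phi(x,o,y)$,
\begin{equation}\label{eq:haar}
\big|E\,\partial_x^\alpha\Phi\big((F,O,b)(Us_0)\big)\big|\lesssim
r^{-(2e+1)j}\|\Phi\|_l+r^l\max_{|\alpha'|=j}\|\partial_x^{\alpha'}\Phi\|_l .
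\end{equation}
\end{prop}

\begin{proof}
\emph{Removing the constraint.}
Let $0\le\chi(S)\le1$ be smooth, equal to $1$ when $\|S^{\pm1}\|\le2$, and supported where $\|S^{\pm1}\|\le4$.
Let $Z=US^{1/2}$ be any $G$-invariant random element of full rank with $E\chi(S)\ge1/4$.
With $s=S^{-1/2}s_0$ we have $Us_0=Zs$.
Put
$$
\Psi(x,o,S,y)=\chi(S)\,\Phi\big(\rho_F(s)x,\rho_O(s)o,\rho_b(s)y\big).
$$
By the chain rule, $\chi(S)\,\partial_x^\alpha\Phi((F,O,b)(Us_0))$ is a linear combination of the $x$-derivatives of order $j$ of $\Psi$ at $(F,O,S,b)(Z)$.
The coefficients are bounded smooth functions of $S$, which we absorb into $\Psi$.
Since $U$ and $S$ are independent, it suffices to prove the analogue of \eqref{eq:haar} for
\begin{equation}\label{eq:target}
E\,\partial_x^\alpha\Psi\big((F,O,S,b)(Z)\big),
\end{equation}
with one choice of the law of $Z$.

\emph{The case $e=1$.}
Take $Z$ Gaussian.
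By \eqref{eq:hyp}, the span of the constant gradients of $F$ and $O$ contains vectors $\xi_a$ with $|\xi_a|\le K$, $\partial_{\xi_a}F_{a'}=\delta_{aa'}$ and $\partial_{\xi_a}O=0$.
In each block, the columns of these gradients span an $\F$-subspace of dimension at most $2kK$.
Let $Z'$ be obtained by projecting the columns of $Z$ onto its orthogonal complement, and put
$$
\eta_a(Z)=\xi_a-Z'(Z'^*Z')^{-1}Z^*\xi_a .
$$
Then $Z^*\eta_a=0$.
Thus the vector field $\eta_a$ annihilates $S$ and $O$, and $\eta_aF_{a'}=\delta_{aa'}$.

Each Sobolev norm of $\eta_a$ of fixed order and exponent is $\lesssim1$, if $C_1$ is large.
To see this, work in block $\nu$ with standard Gaussian coordinates, and let $\varsigma$ be the least singular value of $Z'$.
The $i$-th derivative of $Z'(Z'^*Z')^{-1}$ has Hilbert--Schmidt norm $\lesssim n_\nu^{i/2}\varsigma^{-i-1}$.
Also $\varsigma^{-2}\le\operatorname{Tr}(Z'^*Z')^{-1}$, which is a sum of $k$ reciprocals of $\chi^2$ variables with at least $n_\nu/2$ degrees of freedom.
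The remaining factor $Z^*\xi_a$ is linear, with Sobolev norms $\lesssim1$.

For a weight $g$, integration by parts gives
$$
E[g\,\partial_{x_a}\Psi]=E[\delta(g\eta_a)\Psi]-\sum_iE[g\,(\eta_ab_i)\,\partial_{y_i}\Psi].
$$
Use this $j$ times, together with Proposition \ref{prop:gauss} and H\"older's inequality.
It shows that \eqref{eq:target} is $\lesssim\|\Psi\|_j$ in absolute value.

\emph{The case $e\ge2$.}
We use section \ref{sec:smooth} in degree $e$.
Let $P=(F,O,S)$, with $m\lesssim1$ components, and put $J=(e+1)j$ and $w=dl$.
Define $L_i$ and $M_i$ recursively by \eqref{eq:Li} and $M_i=e2^{e+2}(L_i+m)$.
These numbers are $\lesssim1$.
Choose $C_1$ so that $L\ge2^emM_J^e$.

For $i\le J$ and $u\le l$, take standard Gaussian linear maps $X_{iu}:\R^{M_i}\to\mcal M$ and standard Gaussian vectors $\theta_{iu}\in\R^{M_i}$.
Take also a Gaussian $Z_0\in\mcal M$, all these being independent, and set
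$$
Z=Z_0+r\sum_{i,u}X_{iu}\theta_{iu}.
$$
We may assume that $r^2l\sum_iM_i\le1/10$, since dividing $r$ by a power of $K$ only affects the implicit constant in \eqref{eq:haar}.

Given $\theta$, we have $Z=Z_0+tZ_1$, where $t=r|\theta|$ and $Z_1$ is an independent copy of $Z_0$.
So $Z$ is $G$-invariant, and $E\chi(S)\ge1/4$ by \eqref{eq:gram} and Markov's inequality.
The polynomial $t\mapsto b(Z_0+tZ_1)$ has $L^2$ norm $\lesssim1$ on $[0,1]$, by equivariance.
The same then holds for its coefficients.
Proposition \ref{prop:gauss} gives
\begin{equation}\label{eq:increment}
\|b(Z)-b(Z_0)\|_{L^{2l}}\lesssim r .
\end{equation}

Call $X_{iu}$ \emph{good} if
$$
\sigma_{L_i}(P_a\circ X_{iu}\mid P_{\ne a}\circ X_{iu})\ge r^{e+1}/(4K)
$$
for every component $P_a$ of $F$.
By Lemma \ref{lem:restrict}, this fails with probability $\lesssim r$.
By independence, the event that some $i$ has no good $X_{iu}$ has probability $\lesssim r^l$.
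Its contribution to \eqref{eq:target} is $\lesssim r^l\|\partial_x^\alpha\Psi\|_0$.

On the complementary event, expand $\partial_x^\alpha\Psi$ in $y$ about $b(Z_0)$ up to order $l-1$.
By \eqref{eq:increment}, the remainder contributes $\lesssim r^l\|\partial_x^\alpha\Psi\|_l$.
The other terms, whose number is $\lesssim1$, are
$$
\frac{(b(Z)-b(Z_0))^\gamma}{\gamma!}\ \partial_x^\alpha\partial_y^\gamma\Psi\big(P(Z),b(Z_0)\big),\qquad|\gamma|<l .
$$
Select the first good map for each $i$.
Condition on $Z_0$, on all the maps, and on the vectors $\theta_{iu}$ of the maps not selected.
The first factor is then a polynomial of degree at most $w$ in the $J$ remaining Gaussian vectors.
The list $P(Z)$ satisfies the hypothesis of Proposition \ref{prop:blocks} with $\sigma=r^{2e+1}/(4K)$, because the fixed data only affect terms of lower degree.
That proposition and \eqref{eq:increment} show that each term contributes $\lesssim r^{-(2e+1)j}\|\Psi\|_l$.
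\end{proof}

\subsubsection{Induction on the order}

We now show that, for suitable presentations, the law of $\widehat\bT[Us]$ depends smoothly on $s$ near $I$.
The auxiliary map $b$ carries the remainders from the higher orders.
We play a smoothness bound against an approximation bound, as in the interpolation method of \cite{BC}.

\begin{prop}\label{prop:induction}
For $0\le e\le d$ and $j\ge1$ there are integers $l$ and $C_2$ such that the following holds when $n\ge K^{C_2}$.
Let $\bT$ be a family of at most $K$ tensors of order at most $e$.
Let $b$ be equivariant, with at most $K$ components and $E|b(Z)|^2\le K$.
Then there are presentations of the members of $\bT$ such that, for every test function $\Phi$ and every $\Sigma\in\mcal S$ with $\|\Sigma\|\le1/2$, the function
$$
f(t)=E\,\Phi\big(\widehat\bT[Us_t],\,b(Us_t)\big),\qquad s_t=I+t\Sigma,
$$
satisfies $\|f\|_{C^j[-1,1]}\le K^{C_2}\|\Phi\|_l$.
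\end{prop}

\begin{proof}
If $e=0$, the first argument of $\Phi$ is constant.
The polynomial $t\mapsto b(Us_t)$ and its derivatives are bounded on $[-1,1]$ by $C|b(U)|$.
The moments of $|b(U)|$ of fixed order are $\lesssim1$.
Indeed, $|b(U)|\le2^d|b(Z)|$ on the event $\|S^{-1}\|\le4$, which is independent of $U$ and has probability at least $1/2$.
The chain rule gives the claim with $l=j$.

Let $e\ge1$, and let $l'$ be the integer provided for the pair $(e-1,j+1)$.
Put
$$
J=jl'+1,\qquad l=(4e+2)J .
$$
We shall apply Proposition \ref{prop:haar} with derivatives of order $2J$, with this $l$, and with $K$ replaced by a power $K_0$ of $K$.
The exponent of this power will depend only on $d$ and $p$.
We can therefore fix $L=K_0^{C_1}$ now.

\emph{Step 1: coordinates.}
Let $\mcal T$ be the $H$-stable space generated by the members of order $e$.
Take $B$ from Lemma \ref{lem:split}, and let $\mcal T_1$ be the orthogonal complement of $\ker B$ in $\mcal T$.

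For an $H$-stable space $\mcal T'$, let $\mcal P(\mcal T')$ be the span of the polynomials $T(z_{i_1},\dots,z_{i_e})$ on $\mcal M$, with $T\in\mcal T'$.
Multiplying the components of one argument by arbitrary scalars of $\F$ is a real linear combination of elements of $H$.
Hence $\mcal P(\mcal T')$ is also the span of the entries of the $T[Z]$, and it is stable under $Z\mapsto Zs$.

For $P\in\mcal P(\mcal T')$, the subtensors $P_{\bm i}=D_{z_{i_1}}\cdots D_{z_{i_e}}P$ of $D^eP$ lie in $\mcal T'$.
Since $B$ commutes with $H$, replacing each $T$ by $BT$ gives a well-defined linear map $P\mapsto BP$ on $\mcal P(\mcal T)$, with $(BP)_{\bm i}=B(P_{\bm i})$.
It commutes with $Z\mapsto Zs$ and sends the entries of $T[Z]$ to those of $(BT)[Z]$.

Let $F=(F_a)$ be an orthonormal basis of $\mcal P(\mcal T_1)$ for the Euclidean norm $\|D^e(BP)\|$.
The substitution $Z\mapsto Zs$ multiplies this norm by at most $\|s\|^e$.
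So $F$ and $BF$ are equivariant.
Each $BF_a$ is harmonic, because its subtensors are traceless.
Therefore $E[BF_a(Z)^2]\le1$.

\emph{Step 2: presentations.}
For each member $T$ of order $e$, Lemma \ref{lem:split} expresses $T-BT$ through basic forms and products of tensors of lower order.
Let $\bT^+$ consist of all these tensors and the members of $\bT$ of order less than $e$.
It has $\lesssim1$ members.
Apply the induction hypothesis for $(e-1,j+1)$ to $\bT^+$ and $b^+=(b,BF)$, with $K$ replaced by a power of $K$.
The resulting presentations give presentations of the $T-BT$.
Adding $BT$ to the term $\pi=\emptyset$, we get presentations of all members of $\bT$.

Let $O$ list the arrays $T'[Z]$ for $T'$ in a basis of $\ker B$.
Add to it the arrays $T_\pi[Z]$, for all $T_\pi$ of order less than $e$ in the presentations of the members of $\bT$.
Each member has a bounded number of $T_\pi$.
So the number of components of $O$, like that of $F$, is at most a power of $K$ \emph{that does not depend on $L$}.

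Modulo $\mcal P(\ker B)$, the entries of the arrays $T[Z]$ of order $e$ are linear combinations of the $F_a$.
Let $\Lambda$ be the corresponding linear map, extended by zero to the members of lower order.
By construction there are polynomial maps $R$ and $R'$ with
\begin{align}
\widehat\bT[Z]&=\Lambda\,(BF)(Z)+R\big(\widehat{\bT}^{+}[Z]\big),\label{eq:view1}\\
\widehat\bT[Z]&=\Lambda F(Z)+R'\big(O(Z),S\big).\label{eq:view2}
\end{align}
We shall need no bound on $\Lambda$, $R$ or $R'$.

Let us check \eqref{eq:hyp}.
Let $P$ be the sum of $F_a$, a combination of the other components of $F$, and an element of $\mcal P(\ker B)$.
Then $\|D^e(BP)\|\ge1$, so $\|BP_{\bm i}\|\ge k^{-e/2}$ for some $\bm i$.
Terms of lower degree do not change $P_{\bm i}$.
If $e=2$, coordinates of $S$ change it by an element of $\mcal N_2$.
Lemma \ref{lem:split} therefore gives
$$
\sigma_L(F_a\mid F_{\ne a},O,S)\ge\frac1{2k^{e/2}\dim\mcal T}.
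$$
Thus Proposition \ref{prop:haar} applies, with $K_0$ as announced.

\emph{Step 3: decomposition into scales.}
Let $\mcal L$ be the Laplacian in a variable $x$ with one coordinate for each $F_a$.
For $0\le i\le J$ and $0<\tau\le1$ put
$$
\Phi^{i,\tau}(v,y)=(-\tau\mcal L)^i\exp(\tau\mcal L)\,\Phi(v+\Lambda x,y)\big|_{x=0}.
$$
Let $f^{i,\tau}$ be defined as $f$, with $\Phi^{i,\tau}$ in place of $\Phi$.
Taylor's formula for the heat semigroup gives
\begin{equation}\label{eq:scales}
f=\sum_{i<J}\frac{f^{i,1}}{i!}+\frac1{(J-1)!}\int_0^1f^{J,\tau}\,\frac{d\tau}\tau .
\end{equation}
A partial derivative of order $u$ of the heat kernel has $L^1$ norm at most $C_u\tau^{-u/2}$, in every dimension.
By \eqref{eq:view1}, we can apply the induction hypothesis to the test function
$$
(v^+,(y,y'))\mapsto\Phi^{i,\tau}(R(v^+)+\Lambda y',y).
$$
Its derivatives in $y'$ fall on the heat kernel, and we obtain
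\begin{equation}\label{eq:high}
\|f^{i,\tau}\|_{C^{j+1}}\lesssim\tau^{-l'/2}\|\Phi\|_{l'} .
\end{equation}

Next fix $t$ and use \eqref{eq:view2}.
Apply Proposition \ref{prop:haar}, with $s_0=s_t$, to the test function
$$
(x,o,y)\mapsto\tau^J\exp(\tau\mcal L)\,\Phi(\Lambda x+R'(o,s_t^*s_t),y).
$$
With $r=\tau^{1/(8e+4)}$ this gives
\begin{equation}\label{eq:low}
|f^{J,\tau}(t)|\lesssim\big(\tau^Jr^{-2J(2e+1)}+r^l\big)\|\Phi\|_l=2\tau^{J/2}\|\Phi\|_l .
\end{equation}
Since $J-jl'=1$ and $l\ge l'$, inequalities \eqref{eq:landau}, \eqref{eq:high} and \eqref{eq:low} yield
$$
\|f^{J,\tau}\|_{C^j}\lesssim\tau^{1/(2j+2)}\|\Phi\|_l .
$$
This is integrable against $d\tau/\tau$.
The finite sum in \eqref{eq:scales} is bounded by \eqref{eq:high}, and the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:induction} with $K=2km$, $e=d$, $j=2$ and no map $b$.
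We may assume $n\ge K^{C_2}$, since otherwise \eqref{eq:main} is trivial for $C\ge C_2$.
For a test function with $|\Phi|\le1$, the function $\varphi(s)=E\Phi(\widehat\bT[Us])$ is smooth on $\mcal S$.
The proposition gives $\|D\varphi(I)\|\lesssim1$ and
$$
|\varphi(s)-\varphi(I)-D\varphi(I)(s-I)|\lesssim\|s-I\|^2
$$
for $\|s-I\|\le1/2$.
Because $|\varphi|\le1$, the last inequality then holds for every $s$.

Take $s=S^{1/2}$ for the Gaussian $Z$.
Then $E\varphi(s)=E\Phi(\widehat\bT[Z])$, while $\varphi(I)=E\Phi(\bT[U])$.
We have
$$
s-I=\tfrac12(S-I)-\tfrac12(s-I)^2,\qquad\|s-I\|\le\|S-I\|.
$$
By \eqref{eq:gram}, $|E\varphi(s)-\varphi(I)|\lesssim1/n$.
The presentations do not depend on $\Phi$, so we may take the supremum over $\Phi$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

Here $\F=\R$ and $p=1$, and all spaces have their usual Euclidean structure.

\begin{thm}\label{thm:lower}
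\begin{enumerate}
\item Let $2d\le k<n$, and let $T=v_0^{\otimes d}$ with $v_0$ a unit vector of $\R^n$.
Then $T[U]$ is at total variation distance at least $ck/n$ from the $k$-corner of every invariant random tensor on $\R^{3n}$.
The constant $c>0$ is absolute.
\item Let $e\ge2$, $k\ge3$ and $n=(k-1)^e$.
There is a pair $\bT$ of tensors on $\R^n$, of orders $e+1$ and $2e$, such that $\bT[U]$ is at distance $1$ from the $k$-corner of every invariant random pair on $\R^{n+1}$.
\end{enumerate}
Hence, for the orthogonal group, the rate $1/n$ in Theorem \ref{thm:definetti} is optimal for every $d$, and $C\ge\max(1,\lfloor d/2\rfloor)$.
\end{thm}

\begin{proof}
An invariant law is a mixture of uniform laws on orbits.
Also, the manifold of orthonormal $k$-frames in $\R^N$ is connected and analytic when $k<N$.
So a polynomial identity that holds for a set of frames of positive measure holds for all frames.

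For 1, put $\phi(Y)=|v|^{2\mathrm i\sqrt k}$ if $Y=\pm v^{\otimes d}$ with $v\ne0$, and $\phi(Y)=0$ otherwise.
The tensors $\pm v^{\otimes d}$ are characterized by symmetry and by the vanishing of the $2\times2$ minors of a flattening.
Each of these equations involves at most $2d$ indices.
Hence a tensor $T'$ on $\R^{3n}$ has $E\phi(T'[U])=0$ unless $T'=\pm w^{\otimes d}$ with $w\neq0$.

For $w\in\R^N$, the variable $|U^*w|^2/|w|^2$ has the law $\mathrm{Beta}(k/2,(N-k)/2)$.
Thus $|E\phi(\pm w^{\otimes d}[U])|^2=g(k/2)/g(N/2)$, where
$$
g(a)=\left|\frac{\Gamma(a+\mathrm i\sqrt k)}{\Gamma(a)}\right|^2=\prod_{u\ge0}\Big(1+\frac k{(a+u)^2}\Big)^{-1}.
$$
We have $g\le1$, $g(k/2)\ge\exp(-6)$, and $g(n/2)/g(3n/2)\le(1+4k/(9n))^{-1}$.
So $|E\phi(T[U])|$ exceeds the corresponding value for any mixture in dimension $3n$ by at least a constant times $k/n$.

For 2, let $\varpi:\R^n\to\R^{k-1}$ be a coordinate projection, and identify $(\R^{k-1})^{\otimes e}$ with $\R^n$.
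For $\bm x=(x_1,\dots,x_e)$ put $a(\bm x)=\varpi x_1\otimes\dots\otimes\varpi x_e$, and define
$$
T_1(x,\bm x)=\langle x,a(\bm x)\rangle,\qquad T_2(\bm x,\bm y)=\langle a(\bm x),a(\bm y)\rangle .
$$
To any pair of tensors of these orders and any frame $u_1,\dots,u_k$, attach the vector $\alpha(x)=(T_1(x,u_{\bm i}))_{\bm i}$ and the $n\times n$ matrix $A=(T_2(u_{\bm i},u_{\bm j}))_{\bm i,\bm j}$.
Here $\bm i,\bm j\in[k-1]^e$ and $u_{\bm i}=(u_{i_1},\dots,u_{i_e})$.
Consider the event that $\det A\ne0$ and
\begin{equation}\label{eq:identity}
\alpha(x)^{\mathrm t}\operatorname{adj}(A)\,\alpha(x)=|x|^2\det A\qquad\text{for all }x\in\operatorname{span}(u_1,\dots,u_k).
\end{equation}
It depends only on the corner.
For our pair it has probability one, because the $a(u_{\bm i})$ almost surely form a basis with Gram matrix $A$.

Suppose that it has positive probability for a pair on $\R^{n+1}$.
Then \eqref{eq:identity} holds for all frames.
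Fix $u_1,\dots,u_{k-1}$ with $\det A\ne0$ and vary $u_k$.
The identity then holds for all $x\in\R^{n+1}$.
This is impossible, since $\alpha:\R^{n+1}\to\R^n$ has a kernel.
\end{proof}

\section{Application to statistics}\label{sec:appl}

In this section $p=1$.

\subsection{Compound Wishart matrices}

\begin{thm}\label{thm:wishart}
Let $A_1,\dots,A_m$ be arbitrary $n\times n$ matrices over $\F$, and let $k\le n$.
There are $c_1,\dots,c_m\in\F$ such that, with an absolute constant $C$,
$$
\dtv\Big((U^*A_aU)_{a\le m},\ \big(c_aI_k+Z^*(A_a-c_aI)Z\big)_{a\le m}\Big)\le\frac{(2km)^C}n .
$$
\end{thm}

\begin{proof}
Combine Theorem \ref{thm:main} for $d=2$ with Example \ref{ex:matrix}.
\end{proof}

Thus every conjugation invariant family of matrices is, locally and up to this error, a mixture of shifted compound Wishart families.
The matrices need not be normal or commute.

\begin{example}
Let $W$ be an almost surely invertible $n\times n$ compound Wishart matrix with scale parameter $I_n$ and any shape parameter, as in \cite{CMS}.
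The pair $(W,W^{-1})$ is invariant.
The joint law of its two $k$-corners is therefore within $(4k)^C/n$ of such a mixture, whether or not $W^{-1}$ has moments.
\end{example}

\subsection{Polynomial statistics of Haar-distributed vectors}

\subsubsection{Real case}

The theorem of \cite{DF} compares linear statistics of a uniform point on the sphere with those of a Gaussian vector.
The following is its counterpart in every degree, with a larger exponent.

\begin{thm}\label{thm:real}
Let $\F=\R$, and let $P=(P_1,\dots,P_m)$ be polynomials of degree at most $d$ in the entries of an $n\times k$ matrix, $k\le n$.
There are polynomials $\widehat P$ of degree at most $d$, equal to $P$ on all orthonormal frames, such that
$$
\dtv\big(P(U),\widehat P(Z)\big)\le(2km)^{C(d)}/n .
$$
\end{thm}

\begin{proof}
The homogeneous part of degree $e$ of $P_a$ is a sum of $k^e$ terms $T_{a,\bm i}(z_{i_1},\dots,z_{i_e})$.
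Apply Theorem \ref{thm:main} to the at most $dmk^d$ tensors of positive order obtained in this way.
Define $\widehat P_a$ by the same sums, using the entries of $\widehat T_{a,\bm i}[Z]$.
\end{proof}

\subsubsection{Complex case}

For holomorphic statistics no modification of the polynomials is needed.

\begin{thm}\label{thm:complex}
Let $\F=\C$, and let $P=(P_1,\dots,P_m)$ be holomorphic polynomials of degree at most $d$ in the entries of an $n\times k$ matrix, $k\le n$.
Then
$$
\dtv\big(P(U),P(Z)\big)\le(2km)^{C(d)}/n .
$$
\end{thm}

\begin{proof}
As in the real case, it is enough to treat a family of arrays $A[Z]$, where each $A$ is a $\C$-multilinear form of order $e\ge1$.
Apply Theorem \ref{thm:main} to the tensors $T=\re A$.
For a tensor $Y$ on $\C^k$ put
$$
\Pi Y(x_1,\dots,x_e)=\frac2{4^e}\sum_{\zeta\in\{\pm1,\pm\mathrm i\}^e}
\overline{\zeta_1\cdots\zeta_e}\ Y(\zeta_1x_1,\dots,\zeta_ex_e).
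$$
Then $\Pi(T[Z])=A[Z]$.
The map $\Pi$ annihilates any tensor that is unchanged when two given arguments are both multiplied by $\mathrm i$.
The difference $\widehat T[Z]-T[Z]$ is a sum of such tensors, one for each $\pi\ne\emptyset$.
Hence $\Pi(\widehat T[Z])=A[Z]$, and we conclude by applying $\Pi$ to both families in \eqref{eq:main}.
\end{proof}

\begin{example}
For every complex symmetric $n\times n$ matrix $A$,
$$
\dtv(U^{\mathrm t}AU,Z^{\mathrm t}AZ)\le(2k)^C/n .
$$
This is the total variation form of the hiding property of Gaussian boson sampling, here for arbitrary squeezing parameters.
When $A$ is a coordinate projection the property is known \cite{SMG,SGGM}, and \cite{Z} gives the better bound $O(k^2/n)$.
\end{example}

\end{document}
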